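\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\proj}{proj}

\title{\textbf{Lower Bounds on the Sample Complexity of Second-Order Stationarity over Convex Sets with the Tangent-Cone Residual}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

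\begin{abstract}
We study how many gradients and Hessian vector products are needed to find an approximate second-order stationary point over a known closed convex set. The projection of the negative gradient onto the tangent cone must have norm at most $\epsilon$, and the curvature along the minimal face must be at least $-\gamma$. The augmented Lagrangian analysis of Bollapragada and Kumar assumes a solver that achieves at least this at the unconstrained cost $\tO(\epsilon^{-3}+\gamma^{-5})$. We prove that no such solver exists. For $\epsilon\le\gamma\lesssim\log^{-2}(1/\epsilon)$, with bounded noise and Lipschitz sample gradients and Hessians, every randomized algorithm needs $\tilde\Omega(\epsilon^{-2}\gamma^{-3})$ queries on some polytope of polynomial dimension, even if it can reuse samples. With exact derivatives, $\Omega(\epsilon^{-2}\gamma^{-3/2})$ queries are needed, already for quadratic objectives. We also give a solver for every closed convex set that uses $\tO(\epsilon^{-3}+\epsilon^{-2}\gamma^{-3}+\gamma^{-5})$ stochastic or $\tO(\epsilon^{-2}\gamma^{-3/2}+\gamma^{-7/2})$ exact queries, when computations on the set are free. At $\gamma=\sqrt\epsilon$ the optimal exponents are therefore $7/2$ and $11/4$, against $3$ and $7/4$ without constraints.
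\end{abstract}

\section{Introduction}

This paper concerns stochastic optimization problems of the form
\begin{equation}\label{eq:problem}
\min_{x\in\cX}\ f(x):=\EE_\xi[F(x,\xi)],
\end{equation}
where $\cX\subseteq\RR^d$ is a known closed convex set and $f$ is smooth and possibly nonconvex. These are the subproblems of MESCAL, the augmented Lagrangian framework of Bollapragada and Kumar \cite{BK} for problems that also have expectation constraints $c(x)=0$.

For general $\cX$, their sample complexity bound \cite[Theorem 3.8]{BK} is conditional. It rests on \cite[Assumption 3.4]{BK}, which posits a solver for \eqref{eq:problem} that reaches first-order tolerance $\epsilon$ and second-order tolerance $\gamma$ with $\tO(\epsilon^{-3}+\gamma^{-5})$ stochastic gradients and Hessian vector products, for fixed problem constants. This rate is taken from the unconstrained lower bound of \cite{Arj}, on the grounds that a convex constraint usually costs proximal methods nothing. Second-order solvers for general $\cX$ are left as an open problem.

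We show that here the constraint has a polynomial cost. The two tolerances enter through the product $\epsilon^{-2}\gamma^{-3}$, and both exponents are sharp.

\subsection{Notation and Preliminary Definitions}

Norms are Euclidean or operator norms, and $P_V$ is the orthogonal projector onto a subspace $V$. In estimates, $c$ and $C$ are positive absolute constants that may change from line to line. Tildes hide powers of logarithms of the dimension, the problem parameters and the inverse failure probability. The tangent and normal cones are $T_\cX(x)$ and $N_\cX(x)$, and
\[
U_\cX(x):=\{u:\ x\pm tu\in\cX\text{ for some }t>0\}
\]
is the subspace parallel to the minimal face containing $x$. For a polyhedron it is the null space of the active constraints. We use the elementary fact that
\begin{equation}\label{eq:face}
x'\in\cX\cap(x+U_\cX(x))\quad\Longrightarrow\quad U_\cX(x')\subseteq U_\cX(x),\qquad N_\cX(x')\supseteq N_\cX(x).
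\end{equation}

\begin{definition}\label{def:point}
A point $x\in\cX$ is an $(\epsilon,\gamma)$-point of $f$ if
\[
\|\proj_{T_\cX(x)}(-\nabla f(x))\|\le\epsilon
\qquad\text{and}\qquad
u^\top\nabla^2f(x)u\ge-\gamma\|u\|^2\quad\forall u\in U_\cX(x).
\]
\end{definition}

We call the first quantity the \emph{residual}. It equals $\mathrm{dist}(-\nabla f(x),N_\cX(x))$. If it is at most $\epsilon$, then $\ip{\nabla f(x)}{e}\ge-\epsilon\|e\|$ for every feasible direction $e$.

\begin{remark}
The first condition is exactly that of \cite{BK}. The second is weaker than theirs, which tests curvature on all of $T_\cX(x)$. Their version can be unsatisfiable, as $f(x)=-x^2$ on $[-1,1]$ shows, whereas every local minimizer is a $(0,0)$-point. Our lower bounds apply to every variant that tests curvature on a cone containing $U_\cX(x)$.
\end{remark}

\begin{assumption}\label{ass}
The function $F(\cdot,\xi)$ is twice continuously differentiable, and its gradient and Hessian are unbiased. A given point $x_0\in\cX$ satisfies $f(x_0)-\inf_\cX f\le\Delta$. Almost surely, for all $x,y\in\cX$,
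\[
\|\nabla^2F(x,\xi)\|\le L,\qquad \|\nabla^2F(x,\xi)-\nabla^2F(y,\xi)\|\le L_2\|x-y\|,\qquad \|\nabla F(x,\xi)-\nabla f(x)\|\le\sigma .
\]
\end{assumption}

\begin{definition}
A query specifies $x\in\cX$, $v\in\RR^d$, and either a fresh sample or the label of an earlier one. It returns $F(x,\xi)$, $\nabla F(x,\xi)$ and $\nabla^2F(x,\xi)v$. Queries are exact if $F(\cdot,\xi)=f$. Algorithms may be adaptive and randomized, and we count only their worst-case number of queries.
\end{definition}

\subsection{Contributions}

Our results are listed below for fixed problem constants, and Table~\ref{tab} compares them with earlier work.
\begin{enumerate}
\item For $\epsilon\le\gamma\lesssim\log^{-2}(1/\epsilon)$, finding an $(\epsilon,\gamma)$-point on a known polytope can require $\tilde\Omega(\epsilon^{-2}\gamma^{-3})$ stochastic queries (Theorem~\ref{thm:stoch}). This exceeds the rate assumed in \cite{BK} by a polynomial factor whenever $\gamma=\epsilon^a$ with $1/3<a<1$.
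\item With exact queries and quadratic $f$, the lower bound is $\Omega(\epsilon^{-2}\gamma^{-3/2})$ (Theorem~\ref{thm:exact}).
\item We give a solver for any closed convex set (Theorem~\ref{thm:upper}). Up to logarithms, it matches the first bound for $\epsilon\le\gamma\le\epsilon^{1/3}$, and on quadratics it matches the second in every parameter. It also gives MESCAL an unconditional guarantee on general sets, with curvature tested along the minimal face (Corollary~\ref{cor}).
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Query bounds for fixed problem constants. The last column is the exponent of $1/\epsilon$ at $\gamma=\sqrt\epsilon$. The bound of \cite{HMT} is for deterministic first-order algorithms.}\label{tab}
\begin{tabular}{lllll}
\toprule
Reference & Set & Queries & Bound & Exponent\\
\midrule
\cite{Arj,Spider} & $\RR^d$ & stochastic & $\tO(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$ & $3$\\
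Assumed in \cite{BK} & convex & stochastic & $\tO(\epsilon^{-3}+\gamma^{-5})$ & $3$\\
Theorem~\ref{thm:stoch} & polytope & stochastic & $\tilde\Omega(\epsilon^{-2}\gamma^{-3})$ for $\gamma\ge\epsilon$ & $7/2$\\
Theorem~\ref{thm:upper} & convex & stochastic & $\tO(\epsilon^{-3}+\epsilon^{-2}\gamma^{-3}+\gamma^{-5})$ & $7/2$\\
\midrule
\cite{Aga,CDHS} & $\RR^d$ & exact & $\tO(\epsilon^{-7/4})$ for $\gamma=\sqrt\epsilon$ & $7/4$\\
\cite{HMT} & polytope & exact & $\Omega(\epsilon^{-2})$ & $2$\\
Theorem~\ref{thm:exact} & polytope & exact & $\Omega(\epsilon^{-2}\gamma^{-3/2})$ & $11/4$\\
Theorem~\ref{thm:upper} & convex & exact & $\tO(\epsilon^{-2}\gamma^{-3/2}+\gamma^{-7/2})$ & $11/4$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Literature Review}

\paragraph{Unconstrained Lower Bounds.}
Arjevani et al.\ \cite{Arj} prove an $\Omega(\epsilon^{-3}+\gamma^{-5})$ bound for zero-respecting stochastic methods. Chen et al.\ \cite{Chen} consider bounded noise, smooth samples and sample reuse, as we do. They show that the complexity with full sample Hessians is $\tilde\Theta(\epsilon^{-3}+\gamma^{-3})$, and they report a result of Wu et al.\ giving $\tilde\Theta(\epsilon^{-3}+\gamma^{-5})$ for fresh samples. With exact gradients, the $\epsilon^{-7/4}$ rate is optimal for randomized methods \cite{Zhang}. The two-tolerance lower bounds in these works are all additive.

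\paragraph{Optimization over Convex Sets.}
Conditions that test one-sided feasible directions are studied in \cite{Mok,Nou}, and are NP-hard to check in general \cite{Nou}. The curvature condition in Definition~\ref{def:point} is the tractable one used by Lu et al.\ \cite{SNAP} and Kontogiannis et al.\ \cite{KPP}, who pair it with the gradient mapping. For $m$ linear inequalities, the iteration bound in \cite[Theorem 1]{SNAP} carries a factor $\min\{d,m\}$. The closest lower bound is due to Hamaguchi, Marumo and Takeda \cite{HMT}. They show that deterministic first-order methods need $\Omega(\epsilon^{-2})$ queries to reach residual $\epsilon$ for a quadratic on a known polytope. That bound is tight for the first-order condition, so the additional factors below come from requiring both conditions at one point.

\paragraph{Sources of the Techniques.}
Placing long quadratic chains between the links of a nonconvex chain is an idea of Carmon et al.\ \cite{CDHS2}. Hiding a spike in a Gaussian matrix and bounding a truncated likelihood ratio follows Simchowitz et al.\ \cite{Sim}. Our solver draws on Rothvoss's observation that projecting a Gaussian vector makes many constraints tight \cite{Rot}, on the moving spectral barrier of \cite{BSS}, and on nested gradient estimators \cite{Chen,ZXG}.

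\subsection{Paper Organization}

Section~\ref{sec:hard} constructs and analyzes a random quadratic program. Section~\ref{sec:lower} derives the lower bounds, and Section~\ref{sec:upper} gives the solver. Section~\ref{sec:final} lists what remains open. Two standard tools are proved in the appendix.

\section{A Hard Quadratic Program}\label{sec:hard}

The program has $T$ stages, and stage $t$ leads from a hidden key $u_{t-1}$ to the next key $u_t$. Once the constraint indexed by $u_{t-1}$ is active, the residual forces a very thin variable to move. This move barely changes the objective, but it enlarges the minimal face. The larger face has a direction of slightly negative curvature until the constraint indexed by $u_t$ is active.

After scaling, a stage lowers the objective by only about $\gamma\epsilon^2$, so there is room for about $\gamma^{-1}\epsilon^{-2}$ stages. We will show that they must be solved in order, and that each takes about $\gamma^{-1/2}$ exact or $\gamma^{-2}$ stochastic queries.

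\subsection{Construction}

Fix $\beta=1/60$, $b=\beta^2/4$ and $C_0=40/b$. The parameters are an even integer $T\ge2$, an integer $q\ge2$, and $h\in(0,q^{-2}]$. For a sufficiently large absolute constant $C_1$, put
\[
R=\big\lceil C_1\sqrt{T+h^{-2}}\,\big\rceil,\quad K=R^8,\quad \vartheta=h/\sqrt K,\quad k=R^{10},\quad \nu=R^{-20},\quad n=R^{60}.
\]
By Lemma~\ref{lem:code}, there is a set of \emph{codewords} $S\subset\{\pm n^{-1/2}\}^n$ with $|S|\le8n^{2k}$ and two properties. Distinct codewords satisfy $|\ip s{s'}|\le\nu$, and the signs of a uniformly random codeword are uniform and $2k$-wise independent.

\paragraph{The feasible set.}
Define the polyhedra
\begin{align*}
\mathcal K&=\Big\{\Big(\sum_{s\in S}\alpha_ss,\ \sum_{s\in S}\eta_ss\Big):\ |\alpha_s|\le\vartheta\ \ \forall s,\quad \sum_{s\in S}\max\Big\{\frac{|\alpha_s|}{\vartheta},\frac{|\eta_s|}{3R}\Big\}\le K\Big\},\\
\mathcal Z&=\{z\in\RR^n:\ |\ip sz|\le1\ \ \forall s\in S\}.
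\end{align*}
The variable is $x=(x_1,\dots,x_T)$, where
\[
x_t=(a_t,\ y_t,\ q^{-1/2}w_{t,1},\dots,q^{-1/2}w_{t,q},\ z_t)\in(\RR^n)^{q+3}.
\]
Let $\mathcal P$ be a polytope that contains $\{\|x\|\le R\}$ in its interior and lies in $\{\|x\|\le2R\}$. The feasible set is
\[
\cX_0=\{x\in\mathcal P:\ (a_t,y_t)\in\mathcal K,\ z_t\in\mathcal Z\ \ \forall t\}.
\]
It is a deterministic polytope of dimension at most $R^{63}$, and it contains $0$.

\paragraph{The objective.}
Fix a public codeword $u_0$. Independently draw uniform \emph{keys} $u_1,\dots,u_T\in S$, Haar orthogonal $n\times n$ matrices $W_{t,j}$ for $1\le j\le q$, and $n\times n$ matrices $G_t$ with independent $N(0,1/n)$ entries. Set
\[
O_{t,j}=W_{t,j}\cdots W_{t,1},\qquad O_{t,0}=I,\qquad O_t=O_{t,q},\qquad M_t=G_t+\beta\,u_t(O_tu_{t-1})^\top .
\]
With the conventions $z_0=u_0$ and $w_{t,0}=y_t$, let
\begin{align*}
D_t&=q\sum_{j=1}^q\|w_{t,j}-W_{t,j}w_{t,j-1}\|^2,\\
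E_t&=\tfrac{1+2b}2\|y_t\|^2+\tfrac{C_0}2D_t-\ip{z_t}{M_tw_{t,q}}+\tfrac12\|z_t\|^2,\\
Q(x)&=\sum_{t=1}^T\big(hE_t-\ip{a_t}{z_{t-1}}\big).
\end{align*}
Let $\mathcal G$ be the event that, for all $t$ and all $s,s'\in S$,
\begin{equation}\label{eq:good}
\|G_t\|\le3,\qquad |\ip{G_tO_ts}{G_tO_ts'}-\ip s{s'}|\le\nu,\qquad |\ip{s'}{G_tO_ts}|\le\nu .
\end{equation}
The first bound fails with probability at most $2e^{-n/2}$ \cite{Ver}. By Bernstein's inequality, each of the others fails with probability at most $2e^{-cn\nu^2}$. Since $n\nu^2=R^{20}$ and $\log|S|\le CR^{10}\log R$, we have $\PP(\mathcal G)\ge1-e^{-R}$.

\subsection{Stationary Points}

\begin{lemma}\label{lem:bounds}
On $\mathcal G$, we have $\|\nabla^2Q\|\le C$, and every $x\in\cX_0$ satisfies
\[
\|\nabla Q(x)\|\le CR,\qquad |Q(x)|\le Chq^2R^2,\qquad \min\{Q(x),\ip{\nabla Q(x)}x\}\ge h(c\|x\|^2-CT).
\]
The constants do not depend on $C_1$.
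\end{lemma}

\begin{proof}
For every $x$ we have $D_t\le4q^2\|x_t\|^2$, and $\|M_t\|\le4$. Hence $|E_t|\le Cq^2\|x_t\|^2$. As $hq^2\le1$, the bounds on the Hessian and gradient follow.

Now let $x\in\cX_0$. The coefficients of $(a_t,y_t)$ satisfy $\sum|\alpha_s|\le\vartheta K$ and $\sum|\eta_s|\le3RK$. Therefore
\[
\|a_t\|^2\le\vartheta^2K+\nu\vartheta^2K^2\le2h^2,\qquad \|G_tO_ty_t\|^2\le\|y_t\|^2+9R^2K^2\nu\le\|y_t\|^2+1 .
\]
The first inequality gives
\begin{equation}\label{eq:trigger}
\sum_t|\ip{a_t}{z_{t-1}}|\le2h(1+\sqrt T\|x\|),
\end{equation}
and with it the bound on $|Q|$.

Write $Y=\|y_t\|$, $Z=\|z_t\|$ and $D=D_t$. By Cauchy--Schwarz, $\|w_{t,j}-O_{t,j}y_t\|\le\sqrt D$ for all $j$. Since $|\ip{z_t}{u_t}|\le1$,
\[
\ip{z_t}{M_tw_{t,q}}\le Z(Y+1+3\sqrt D)+Y+\sqrt D .
\]
We have $(1+2b)Y^2-2YZ+Z^2\ge\frac b2(Y^2+Z^2)$ and $6Z\sqrt D\le\frac b4Z^2+\frac{36}bD$. Thus
\[
2E_t\ge\tfrac b4(Y^2+Z^2+D)-2(Y+Z+\sqrt D).
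\]
Also $\|x_t\|^2\le2+3(Y^2+Z^2+D)$, so $E_t\ge c\|x_t\|^2-C$. Each $E_t$ is a quadratic form, so $\ip{\nabla E_t}x=2E_t$. Summing over $t$ and absorbing \eqref{eq:trigger} by Young's inequality proves the last claim.
\end{proof}

\begin{lemma}\label{lem:geometry}
On $\mathcal G$, every $(1/4,\,bh/5)$-point $x$ of $Q$ over $\cX_0$ satisfies $|\ip{u_t}{z_t}|=1$ for all $t$.
\end{lemma}

\begin{proof}
The direction $-x$ is feasible, so $\ip{\nabla Q(x)}x\le\|x\|/4$. Lemma~\ref{lem:bounds} gives $\|x\|\le C\sqrt{T+h^{-2}}\le R$. Hence $x$ is interior to $\mathcal P$.

We use induction on $t$, the case $t=0$ being trivial. Put $u=u_{t-1}$, and suppose that $\varsigma:=\ip u{z_{t-1}}\in\{\pm1\}$.

\emph{The first-order condition frees the direction $u$ in $y_t$.}
Let $(\alpha,\eta)$ be admissible coefficients for $(a_t,y_t)$, and suppose that $\varsigma\alpha_u<\vartheta$. For small $\theta>0$, multiply all coefficients by $1-\theta/(\vartheta K)$ and then add $\varsigma\theta$ to $\alpha_u$. The new coefficients are admissible. Hence
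\[
e=(\varsigma u,0)-(a_t,y_t)/(\vartheta K),
\]
placed in the coordinates $(a_t,y_t)$, is a feasible direction. Since $\vartheta K=hR^4\ge R^3$ and $\nabla_{a_t}Q=-z_{t-1}$, we get
\[
\|e\|\le3/2,\qquad \ip{\nabla Q(x)}e\le-1+C/R\le-1/2 .
\]
This contradicts the bound on the residual, so $|\alpha_u|=\vartheta$. On the other hand, $|\eta_u|\le|\ip u{y_t}|+3RK\nu<3R$. Small changes of $\eta_u$ therefore do not affect admissibility, and $(0,u)\in U_{\mathcal K}(a_t,y_t)$.

\emph{The second-order condition makes $u_t$ active.}
Let $\mathcal A=\{s\in S:|\ip s{z_t}|=1\}$, and suppose that $u_t\notin\mathcal A$. The Gram matrix of at most $1/(2\nu)$ codewords has its eigenvalues in $[1/2,3/2]$. Since $\|z_t\|\le R$, this implies $|\mathcal A|\le3R^2/2$.

Put $m=M_tO_tu=G_tO_tu+\beta u_t$. By \eqref{eq:good},
\[
\big|\|m\|^2-1-4b\big|\le3\nu,\qquad |\ip sm|\le2\nu\quad\forall s\in\mathcal A .
\]
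The projection $m'$ of $m$ onto $\mathcal A^\perp$ thus satisfies $\|m'\|^2\ge\|m\|^2-12R^2\nu^2\ge1+3b$.

Let $e'$ be the direction with $y_t=u$, $w_{t,j}=O_{t,j}u$, $z_t=m'$, and all other coordinates zero. It lies in $U_{\cX_0}(x)$, and $\|e'\|^2\le4$. Moreover,
\[
e'^\top\nabla^2Q\,e'=h(1+2b-\|m'\|^2)\le-bh .
\]
This contradicts the curvature condition, so $u_t\in\mathcal A$.
\end{proof}

\subsection{The Cost of Finding the Keys}

A \emph{forward step} multiplies each of the matrices $W_{t,j}$ and $M_t$ by a vector chosen for that matrix. A \emph{backward step} does the same with the transposes. We consider two models.
\begin{itemize}
\item In the \emph{exact model}, all products are returned. We set $N_0=q-1$.
\item In the \emph{noisy model}, forward products with $W_{t,j}$ are restricted. The algorithm requests a vector $v$ with $\|v\|\le1$. It receives $p=\kappa v+g$ and $W_{t,j}p$, where $\kappa=hq^2$ and $g\sim N(0,I/n)$ is fresh. All other products are exact. Here we assume $\kappa\le1/4$ and $q\ge\log_2n$, and we set $N_0=\lfloor1/(16\kappa^2)\rfloor$.
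\end{itemize}
Between steps the algorithm may announce \emph{guesses} in $\cX_0$, which receive no answer. Call $x\in\cX_0$ \emph{informed} if $\sum_{t=1}^T\ip{u_t}{z_t}^2>3T/4$.

\begin{proposition}\label{prop:keys}
In either model, consider a randomized algorithm that announces at most $R^6$ guesses. With probability at least $1-e^{-R}$, no guess announced before step $TN_0/2$ is informed.
\end{proposition}

\begin{proof}
Put $N=R^6$ and $\tau=100k/n$. We may fix the algorithm's random seed and assume that it takes exactly $TN_0/2\le N$ steps. After step $i$, define the following subspaces of $\RR^n$:
\begin{itemize}
\item $\mathcal D_{t,j}(i)$ is spanned by the vectors to which $W_{t,j}$ was applied and by the outputs of $W_{t,j}^\top$. It is the subspace on which $W_{t,j}$ is known.
\item $\mathcal R_t(i)$ is spanned by the inputs to $M_t$.
\item $\mathcal L_t(i)$ is spanned by the inputs to $M_t^\top$ and by the $z_t$-components of the guesses made before step $i$.
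\end{itemize}
Omitting terms whose stage index is outside $\{1,\dots,T\}$, let
\begin{gather*}
\mathcal V_t(i)=\mathcal L_t(i)+O_{t+1}^\top\mathcal R_{t+1}(i)+\sum_{j=1}^qO_{t+1,j-1}^\top\mathcal D_{t+1,j}(i),\\
X_t(i)=\|P_{\mathcal R_t(i)}O_tu_{t-1}\|^2,\qquad Y_t(i)=\sum_{l\ge t}\|P_{\mathcal V_l(i)}u_l\|^2 .
\end{gather*}
Both $X_t$ and $Y_t$ are nondecreasing in $i$. We claim that for $1\le t\le T/2$, with $i_0=(t-1)N_0$ and $i_1=tN_0$,
\begin{equation}\label{eq:phase}
\PP\big(Y_{t-1}(i_0)\le\tau<Y_t(i_1)\big)\le e^{-k/4}.
\end{equation}
This suffices. Indeed $Y_0(0)=0$, so $Y_{T/2}(TN_0/2)\le\tau$ except with probability $Te^{-k/4}\le e^{-R}$. Every guess in question then has $\sum_{t\ge T/2}\ip{u_t}{z_t}^2\le4R^2\tau<T/4$. The remaining terms sum to at most $T/2$, because $z_t\in\mathcal Z$.

To prove \eqref{eq:phase}, let $\PP_t$ be the law of the experiment in which $M_l$ is replaced by $G_l$ for every $l\ge t$. We bound $Y_t$ and $X_t$ under $\PP_t$, and then change measure.

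\emph{Part 1: the later keys.}
Under $\PP_t$, the keys $u_t,\dots,u_T$ are independent of the subspaces $\mathcal V_l(i_1)$. The dimensions of these subspaces sum to at most $T(q+3)N\le k$. So $nY_t(i_1)=\|P\varepsilon\|^2$, where $P$ is a projector of rank at most $k$ and $\varepsilon$ is a vector of $2k$-wise independent signs, independent of $P$.

The $k$th moment of this quantity is the same as for fully independent signs. Writing a standard Gaussian as a sign times its modulus, Jensen's inequality bounds that moment by $(\pi/2)^k\EE(\chi^2_k)^k\le(5k)^k$. Markov's inequality gives
\begin{equation}\label{eq:part1}
\PP_t(Y_t(i_1)>\tau)\le e^{-k}.
\end{equation}

\emph{Part 2: the current chain.} We show that
\begin{equation}\label{eq:part2}
\PP_t\big(Y_{t-1}(i_0)\le\tau,\ X_t(i_1)>7\tau\big)\le2qe^{-k}.
\end{equation}
Condition on all keys and on all matrices except $W_j:=W_{t,j}$, $1\le j\le q$. Under $\PP_t$, the $W_j$ remain independent Haar matrices, and they are seen only through their own products. Put
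\[
\mathcal D_j=\mathcal D_{t,j},\qquad \omega_j=O_{t,j}u_{t-1},\qquad \pi_j(i)=\|P_{\mathcal D_j(i)}\omega_{j-1}\|^2 .
\]
The event $Y_{t-1}(i_0)\le\tau$ implies $\pi_j(i_0)\le\tau$ for all $j$. We do not condition on this event.

Call a variable $B\ge0$ a \emph{fluctuation of order $m$} if $\EE e^{nB/8}\le2^{m/2}$, conditionally on what has been exposed before it. For example, take a uniform unit vector in a space of dimension $n'\ge n/2$, and let $B$ be its squared projection onto $m$ dimensions. This is such a fluctuation, since $n'B$ is a conditional expectation of a $\chi^2_m$ variable. A sum $\Sigma$ of successively exposed fluctuations of total order at most $k$ satisfies
\begin{equation}\label{eq:fluct}
\PP_t(\Sigma>16k/n)\le e^{-k}.
\end{equation}

Suppose that $W_1,\dots,W_{j-1}$ and the history through step $i$ have been exposed. By invariance of Haar measure, $W_j$ restricted to $\mathcal D_j(i)^\perp$ is then a uniform isometry onto $(W_j\mathcal D_j(i))^\perp$. This has two consequences.
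\begin{itemize}
\item[(a)] If $V$ is determined by the exposed data and $\dim V\le m$, then $\|P_V\omega_j\|^2\le\pi_j(i)+B$ for a fluctuation $B$ of order $m$. To see this, project $\omega_j$ onto $V+W_j\mathcal D_j(i)$. Its component in $W_j\mathcal D_j(i)$ has squared norm $\pi_j(i)$, and the rest of $\omega_j$ has a uniform direction.
\item[(b)] If step $i+1$ is backward, then $\pi_j(i+1)-\pi_j(i)$ is a fluctuation of order $1$. Indeed, any new direction of $\mathcal D_j$ is uniform in $\mathcal D_j(i)^\perp$.
\end{itemize}

In the exact model, let $1\le j<q$ and $i=i_0+j-1$. If step $i+1$ is forward, apply (a) with $V=\mathcal D_{j+1}(i+1)$, which the history through step $i$ determines. If it is backward, apply (a) with $V=\mathcal D_{j+1}(i)$, and then apply (b) to $W_{j+1}$. In both cases,
\[
\pi_{j+1}(i_0+j)\le\pi_j(i_0+j-1)+\text{fluctuations of total order at most }N+1 .
\]
A final use of (a) bounds $X_t(i_1)$ by $\pi_q(i_1)$ plus a fluctuation of order $N$. These fluctuations are exposed successively, in the order $W_1$, step $i_0+1$, $W_2$, step $i_0+2$, and so on. By \eqref{eq:fluct}, $X_t(i_1)\le\pi_1(i_0)+\tau$ except with probability $e^{-k}$. This gives \eqref{eq:part2}.

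In the noisy model, let $V_{j-1}$ be spanned by $\mathcal D_j(i_1)$ and by all forward requests $v$ to $W_j$ through step $i_1$. Let $V_q=\mathcal R_t(i_1)$ and $\zeta_j=\|P_{V_j}\omega_j\|^2$. Consider a forward step, and let $P$ project onto the current $\mathcal D_j^\perp$. Except with probability $e^{-cn}$ we have $\|Pg\|\ge3/4$, and hence $\|Pp\|\ge1/2$. The step then increases $\pi_j$ by
\[
\frac{\ip{Pp}{\omega_{j-1}}^2}{\|Pp\|^2}\le8\kappa^2\zeta_{j-1}+8\ip g{P\omega_{j-1}}^2,
\]
because $Pv\in V_{j-1}$ and $\|Pv\|\le1$. The last square is a fluctuation of order $1$.

Sum over steps $i_0+1,\dots,i_1$, using (b) for the backward steps, and then apply (a) at time $i_1$. Since $8\kappa^2N_0\le1/2$,
\[
\zeta_j\le\pi_j(i_0)+\tfrac12\zeta_{j-1}+8\Sigma_j,
\]
where $\Sigma_j$ is a sum of fluctuations of total order at most $3N$. Apply \eqref{eq:fluct} separately for each $j$. Outside an event of probability $q(e^{-k}+Ne^{-cn})\le2qe^{-k}$, the condition $Y_{t-1}(i_0)\le\tau$ gives $\zeta_j\le3\tau+\zeta_{j-1}/2$ for all $j$. As $\zeta_0\le1$, we obtain $X_t(i_1)=\zeta_q\le6\tau+2^{-q}\le7\tau$. This proves \eqref{eq:part2}.

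\emph{Part 3: change of measure.}
Let $\Theta$ be the first step at which $X_t>7\tau$ or $Y_t>\tau$. If $Y_{t-1}(i_0)\le\tau$, then $\Theta>i_0$. So the event in \eqref{eq:phase} is contained in
\[
\mathcal E=\{Y_{t-1}(i_0)\le\tau,\ i_0<\Theta\le i_1\}.
\]
By \eqref{eq:part1} and \eqref{eq:part2}, $\PP_t(\mathcal E)\le3qe^{-k}$.

Condition on all randomness except $G_t,\dots,G_T$. The subspaces at step $i$ are then determined by the answers before step $i$. Hence $i^*=\min\{\Theta-1,i_1\}$ is a stopping time, and $\mathcal E$ is determined by the answers through step $i^*$.

These answers reveal successive orthogonal components of $M_l$ in the Frobenius inner product, all lying in $\RR^n\otimes\mathcal R_l+\mathcal L_l\otimes\RR^n$. Under $\PP$ and $\PP_t$, each new component is Gaussian with variance $1/n$ per coordinate. Its two means differ by the corresponding component of $\beta u_l(O_lu_{l-1})^\top$. Through step $i^*$, the squared differences sum to a quantity
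\[
\Xi\le\beta^2\sum_{l\ge t}\big(X_l+\|P_{\mathcal L_l}u_l\|^2\big)\le\beta^2(X_t+2Y_t)\le9\beta^2\tau=\frac k{4n}.
\]
Let $\Lambda$ be the likelihood ratio of $\PP$ to $\PP_t$ along this process. By the Gaussian shift formula, $\Lambda^2e^{-n\Xi}$ is a mean-one martingale under $\PP_t$. Therefore $\EE_t\Lambda^2\le e^{k/4}$ at time $i^*$. By Cauchy--Schwarz,
\[
\PP(\mathcal E)\le\big(e^{k/4}\cdot3qe^{-k}\big)^{1/2}\le e^{-k/4}. \qedhere
\]
\end{proof}

\section{Sample Complexity Lower Bounds}\label{sec:lower}

The bound for exact queries follows by scaling.

\begin{theorem}[Exact queries]\label{thm:exact}
Let $0<\gamma\le cL$ and $0<\epsilon\le\sqrt{\Delta L}$. There is a polytope $\cX\ni0$, of dimension polynomial in $L/\gamma$ and $\Delta L/\epsilon^2$, with the following property. Suppose that an algorithm finds an $(\epsilon,\gamma)$-point with probability at least $1/2$ for every quadratic $f$ with $\|\nabla^2f\|\le L$ and $f(0)-\min_\cX f\le\Delta$. Then it needs at least
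\[
c\,\frac{\Delta L^{5/2}}{\epsilon^2\gamma^{3/2}}
\]
exact queries.
\end{theorem}

\begin{proof}
Let $\lambda=L/C$, with $C$ from Lemma~\ref{lem:bounds}. Put $\ell=4\epsilon/\lambda$, $h=5\gamma/(b\lambda)$ and $q=\lfloor h^{-1/2}\rfloor$. Take $\cX=\ell\cX_0$ and $f(x)=\lambda\ell^2Q(x/\ell)$.

On $\mathcal G$, we have $\|\nabla^2f\|\le L$, and the initial gap is at most $C\lambda\ell^2hT\le C\epsilon^2\gamma T/L^2$. We may therefore choose an even $T$ of order $\Delta L^2/(\epsilon^2\gamma)$. By Lemma~\ref{lem:geometry}, $x/\ell$ is informed whenever $x$ is an $(\epsilon,\gamma)$-point.

After the squares in $D_t$ are expanded, $Q$ depends on the hidden matrices only through bilinear terms. One query can thus be answered with four steps of the exact model. By Proposition~\ref{prop:keys}, an algorithm with fewer than $T(q-1)/8$ queries succeeds with probability at most $2e^{-R}$ conditionally on $\mathcal G$. The same is then true for some fixed instance in $\mathcal G$.
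\end{proof}

The stochastic case needs one more idea. A program with $\gamma^{-1}\epsilon^{-2}$ stages has diameter about $\gamma^{-1/2}$, so Hessian noise of unit size would produce large gradient noise. We instead use about $1/\gamma$ independent programs of bounded diameter, and a selector variable that turns on one of them at a time.

\begin{theorem}[Stochastic queries]\label{thm:stoch}
Let $L=L_2=\sigma\ge\Delta$, and let $0<\epsilon\le\gamma\le c\Delta/\log^2(e+L/\epsilon)$. There is a polytope $\cX$, of dimension polynomial in $L/\epsilon$, with the following property. Suppose that an algorithm finds an $(\epsilon,\gamma)$-point with probability at least $1/2$ on every instance satisfying Assumption~\ref{ass}. Then it needs at least
\[
\frac{c}{\log^6(e+L/\epsilon)}\cdot\frac{\Delta L^4}{\epsilon^2\gamma^3}
\]
queries. This remains true if the instances must also satisfy $|f|\le\Delta$ and $\|\nabla f\|\le L$ on $\cX$.
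\end{theorem}

\begin{proof}
The statement is invariant under multiplying $F$ and all parameters by a constant. We may thus assume that $L$ is a large absolute constant. Put
\[
\ell=4\epsilon,\qquad h=5\gamma/b,\qquad T=2\lceil\epsilon^{-2}\rceil,\qquad q=\lceil\log_2n\rceil .
\]
Since $\gamma\ge\epsilon$, we have $R=\Theta(1/\epsilon)$ and $q=\Theta(\log(1/\epsilon))$. The upper bound on $\gamma$ gives $\kappa=hq^2\le1/4$.

\emph{The instance.} Define the sampled quadratic
\[
Q(x,\xi)=Q(x)-\frac{C_0}q\sum_{t,j}\ip{w_{t,j}}{Z_{t,j}w_{t,j-1}} .
\]
Here the $Z_{t,j}$ are independent matrices with $N(0,1/n)$ entries, each replaced by zero if its norm exceeds $3$. The added form has mean zero and Hessian norm at most $C$. The matrix $W_{t,j}$ enters the chain term only through $\kappa W_{t,j}+Z_{t,j}$.

Let $Q_1,\dots,Q_B$ be independent copies of $x\mapsto\ell^2Q(x/\ell)$, with samples defined in the same way. We call them \emph{blocks}, and choose $B$ below. When $\mathcal G$ holds for every block, Lemma~\ref{lem:bounds} gives $|Q_i|\le\Gamma$ on $\ell\cX_0$, where $\Gamma=C\gamma q^2\ge\gamma$.

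Fix a smooth $\psi:\RR\to[0,1]$ that is $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. For a point $x^i\in\ell\cX_0$ with $z$-components $z^i_t$, and keys $u^i_t$ of block $i$, let
\[
\phi_i(x^i)=\psi\Big(\frac1{\ell^2T}\sum_t\ip{u^i_t}{z^i_t}^2-\frac14\Big).
\]
This function and all its derivatives vanish unless $x^i/\ell$ is informed.

Put $A=(1+\|\psi''\|_\infty)\Gamma$ and $B=\lfloor\Delta/(12A)\rfloor$. For small $c$ we have $B\ge2$, $A\le1$ and $A\Delta\le1$. Let $\cX$ be the product of the simplex $\{\chi\ge0:\sum_{i=1}^B\chi_i=1\}$ with $(\ell\cX_0)^B$, and let
\[
F(\chi,x^1,\dots,x^B,\xi)=\sum_i\psi(\chi_i)Q_i(x^i,\xi)-A\|\chi\|^2-4A\sum_i(1-\chi_i)\phi_i(x^i).
\]

\emph{Regularity.} Suppose that $\mathcal G$ holds for every block. At each point at most one block has $\chi_i>1/2$, and we call it \emph{active}. Only that block contributes to the first sum or to its derivatives. Since $\ell\cX_0$ has radius at most $C$, the first three derivatives of this sum are bounded by $C$, and so is the gradient noise.

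The other terms are separable in the pairs $(\chi_i,x^i)$, and $\ell^2T\ge1$. Their second and third derivatives therefore have norm at most $CA$, and their gradient has norm at most $CA\sqrt B\le C$. Finally, $|f|\le6AB\le\Delta/2$. All the required bounds hold, for any starting point.

\emph{Stationary points.} Still on these events, consider an $(\epsilon,\gamma)$-point. If $\chi_i,\chi_j>0$ for some $i\ne j$, then the simplex direction $e_i-e_j$ lies in $U_\cX$. The second derivative along it is at most $2\|\psi''\|_\infty\Gamma-4A<-2\gamma$, which is impossible. Hence $\chi=e_i$ for some $i$.

As a function of $x^i$, the objective is now $Q_i$ plus a constant. Lemma~\ref{lem:geometry} gives $\phi_i(x^i)=1$. For $j\ne i$, the first-order condition along $e_j-e_i$ reads
\[
2A+4A(\phi_j(x^j)-1)\ge-\sqrt2\,\epsilon .
\]
Since $A\ge\epsilon$, we get $\phi_j(x^j)>0$. Thus an $(\epsilon,\gamma)$-point is informed in every block.

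\emph{Simulating reusable samples.} Put $N_1=\lfloor TN_0/9\rfloor$, with $N_0$ from the noisy model. Consider an algorithm that makes fewer than $BN_1$ queries, and note that $BN_1\le R^6$. Removing the truncation of the matrices $Z_{t,j}$ changes its run with probability at most $e^{-R}$, so we remove it.

Let $\hat W=\kappa W+Z$ be one sampled matrix. Suppose that $\hat W$ has been applied to a subspace $V$, and $\hat W^\top$ to a subspace $V'$. By linearity, a new forward product reduces to one with a unit vector $v\perp V$. The component $P_{V'}\hat Wv$ is already known. Given the instance and the history, the other component has the law of $(I-P_{V'})W(\kappa v+g)$ with fresh $g\sim N(0,I/n)$.

One noisy forward step therefore simulates this product. A product with $\hat W^\top$ is simulated in the same way from an exact backward step and private noise. So the contribution of the active block to a query costs four steps of the noisy model, however samples are reused.

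\emph{Counting.} Call a block \emph{finished} once it has been active in $N_1$ queries. Consider the modified run in which $\phi_i$ is replaced by zero while block $i$ is unfinished. Fix $i$, and regard the other blocks as private randomness. Until block $i$ is finished, the modified run is an algorithm of the kind in Proposition~\ref{prop:keys}. It takes at most $4N_1<TN_0/2$ steps, and its guesses are the components $x^i/\ell$ of the queries and of the output.

Hence, with probability at least $1-Be^{-R}$, no query or output is informed in an unfinished block. In that case the modified and true runs coincide. Some block is unfinished at the end, so the output is not informed in every block.

Conditionally on $\mathcal G$ for all blocks, the success probability is thus at most $CBe^{-R}<1/2$. The same holds for some fixed instance. Finally,
\[
BN_1\ge c\cdot\frac\Delta{\gamma q^2}\cdot\frac1{\epsilon^2}\cdot\frac1{\gamma^2q^4}. \qedhere
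\]
\end{proof}

\begin{remark}
With the constraint function $c\equiv0$, these instances satisfy Assumptions 2.1, 2.2 and 3.1--3.3 of \cite{BK}, with constants independent of the tolerances. So the bound applies to every algorithm for their expectation-constrained problem. It also shows that their Assumption 3.4 fails even after the tangent cone in the curvature condition is shrunk to $U_\cX(x)$.
\end{remark}

\section{A Matching Primal Solver}\label{sec:upper}

Following one negative curvature direction to the boundary may lower the dimension of the face by only one. We instead solve a convex problem with a Gaussian linear term, which either yields descent or removes much of the negative curvature at once.

Suppose that a symmetric matrix $A$ is positive definite on a subspace $U$. For $V\subseteq U$, let $A_V^{-1}$ denote the inverse of $P_VAP_V$ on $V$, extended by zero. The identity $v^\top A_V^{-1}v=\max_{y\in V}(2\ip vy-y^\top Ay)$ gives $0\preceq A_V^{-1}\preceq A_U^{-1}$. Symbols introduced in this section are independent of those in Sections~\ref{sec:hard} and~\ref{sec:lower}.

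\subsection{Face Reduction}

The first lemma lets us work with exact faces although convex problems are solved inexactly.

\begin{lemma}\label{lem:round}
Let $K\subset\RR^d$ be compact and convex, let $y\in K$, and let $\ell>0$. Without queries, one can sample $y'\in K$ such that $\EE y'=y$, $\EE\|y'-y\|\le2d\ell$, and $y'+u\in K$ for every $u\in U_K(y')$ with $\|u\|\le\ell$.
\end{lemma}

\begin{proof}
Suppose that the last property fails at the current point. Then the point is interior to a maximal chord of $K$ whose endpoints are at distances $t_+<\ell$ and $t_-$. Move to a random endpoint so that the mean displacement is zero. The expected length of the move is $2t_+t_-/(t_++t_-)\le2\ell$. By \eqref{eq:face}, the subspace $U_K$ shrinks, and it loses the direction of the chord. The process therefore ends within $d$ moves.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $K\subset U$ be a nonempty compact convex subset of $\{\|y\|\le r\}$, and let $A\succeq\mu I$ on $U$ with $\mu>0$. Let $g\sim N(0,\Sigma)$ on $U$ with $\tr\Sigma\le s^2$. For a fixed vector $v$, put
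\[
\Psi_g(y)=\ip{v-g}y+\tfrac12y^\top Ay .
\]
Suppose that a random $y\in K$ satisfies $\EE[\Psi_g(y)-\min_K\Psi_g]\le\tau\le\ell^2\mu^2r/(54s)$. Let $y'$ be obtained from $y$ by Lemma~\ref{lem:round}, and let $V=U_K(y')$. Then $\EE\tr(\Sigma A_V^{-1})\le2rs$.
\end{lemma}

\begin{proof}
Let $g'$ be an independent copy of $g$. Put $\theta=\ell\mu/(3s)$ and $\varphi(g)=-\min_K\Psi_g$. The function $\varphi$ is $r$-Lipschitz, and $g+\theta g'$ has the law of $\sqrt{1+\theta^2}\,g$. Hence
\begin{equation}\label{eq:gupper}
\EE\varphi(g+\theta g')\le\EE\varphi(g)+\theta^2rs/2 .
\end{equation}

Let $\bar g=g'\mathbf 1_{\{\|g'\|\le3s\}}$ and $B=\EE[A_V^{-1}\mid g,y]$. Since $\|\theta A_V^{-1}\bar g\|\le\ell$, we have $y'+\theta A_V^{-1}\bar g\in K$. Averaging over $y'$ gives $y+\theta B\bar g\in K$.

Evaluate $\Psi_{g+\theta g'}$ at this point. The terms linear in $\theta$ have mean zero, by the symmetry of $g'$. Also $BAB\preceq B$, because $0\preceq B\preceq A_U^{-1}$. Therefore
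\[
\EE\varphi(g+\theta g')\ge\EE\varphi(g)-\tau+\tfrac12\theta^2\,\EE[\bar g^\top B\bar g].
\]
For fixed $B$, the Gaussian fourth-moment formula gives $\EE[g'^\top Bg'\|g'\|^2]\le3s^2\tr(\Sigma B)$. It follows that $\EE[\bar g^\top B\bar g]\ge\frac23\EE\tr(\Sigma B)$. Comparing with \eqref{eq:gupper} yields $\EE\tr(\Sigma B)\le\frac32rs+3\tau/\theta^2\le2rs$.
\end{proof}

\paragraph{The local step.}
The inputs are a quadratic $m$ with Hessian $H$ and $\|H\|\le L$, a point $x\in\cX$ at which $\nabla m$ is known, a radius $r$, a tolerance $\gamma\le L$, and a failure probability $\delta$. Set
\[
J=\Big\lceil C\log\frac{2dL}{\gamma\delta}\Big\rceil,\qquad p=2J+1,\qquad \omega=cJ^{-4},\qquad P=7J^3/\omega,\qquad E=\gamma r^2/P^2 .
\]
\begin{enumerate}
\item Let $x^+=\proj_\cX(x-\nabla m(x)/L)$. If $\|x^+-x\|\ge r$, return the point of $[x,x^+]$ at distance $r$ from $x$, with the flag \textsc{descent}. Otherwise set $x\leftarrow x^+$ and $\rho=2L$.
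\item While $\rho>\gamma$, perform the following \emph{pass} $J$ times, and then set $\rho\leftarrow(1-\frac\omega{2p})\rho$.
\begin{enumerate}
\item Put $U=U_\cX(x)$, $A=H+\rho I$, $r_\rho=\sqrt{E/\rho}$ and $K=\{y\in U:x+y\in\cX,\ \|y\|\le r_\rho\}$.
\item Draw $z\sim N(0,I)$, and let $g=32\omega\rho r_\rho(\omega\rho A_U^{-1})^Jz$.
\item Approximately minimize $\Psi_g(y)=\ip{\nabla m(x)-g}y+\frac12y^\top Ay$ over $K$. Apply Lemma~\ref{lem:round} to the result to obtain $y'$.
\item Set $x\leftarrow x+y'$. If $\|y'\|\ge r_\rho/2$, return $x$ with the flag \textsc{descent}.
\end{enumerate}
\item Return $x$ with the flag \textsc{stationary}.
\end{enumerate}
The accuracies in (b) and (c) are specified in the next proof.

\begin{proposition}\label{prop:local}
The local step returns $x'\in\cX$ within distance $2r$ of its input $x$. With probability at least $1-\delta$, the flag \textsc{descent} implies $m(x')\le m(x)-E/32$, and the flag \textsc{stationary} implies that $x'$ is a $(3Lr,\gamma)$-point of $m$. The step uses $\tO(\sqrt{L/\gamma})$ products with $H$. If $H$ is the average of $M$ symmetric matrices of norm at most $L$, it can instead use $\tO(M+L^2/\gamma^2)$ products with these matrices.
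\end{proposition}

\begin{proof}
\emph{Residual.} The projection satisfies $\ip{\nabla m(x)}{x^+-x}\le-L\|x^+-x\|^2$. So a return in Step 1 lowers $m$ by at least $Lr^2/2$. Otherwise $m(x^+)\le m(x)$, and the residual at $x^+$ is at most $2Lr$, because $-\nabla m(x)-L(x^+-x)\in N_\cX(x^+)$.

There are at most $P$ passes, and each moves by at most $r/P$ within the current face. By \eqref{eq:face}, the residual stays at most $3Lr$. In particular, $\|P_U\nabla m(x)\|\le3Lr$ in every pass.

\emph{Invariant.} We maintain that $A$ is positive definite on $U$ and that
\[
\Upsilon(U,\rho):=\tr\big[(\omega\rho A_U^{-1})^p\big]\le1 .
\]
This holds at $\rho=2L$, since $d(2\omega)^p\le1$. It implies $A\succeq\omega\rho I$ on $U$. Passing to a subspace cannot increase $\Upsilon$.

Put $S=\omega\rho A_U^{-1}$. By H\"older's inequality, $\tr S^{p-1}\le d^{1/p}\le4$. So $g$ has covariance $\Sigma=(s/2)^2S^{p-1}$ with $\tr\Sigma\le s^2$, where $s=64\omega\rho r_\rho$.

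\emph{Accuracy and cost.} Choose the radius $\ell$ in Lemma~\ref{lem:round}, and then the expected suboptimality $\tau$, so that
\begin{equation}\label{eq:accuracy}
\tau\le\ell^2(\omega\rho)^2r_\rho/(54s),\qquad \tau+6Lr_\rho d\ell\le e^{-J}\omega^2E .
\end{equation}
In units where $L=r=1$, both can be taken to be $e^{-\mathcal O(J)}$. A pass consists of $J$ linear solves on $U$ and one minimization over $K$. Each is a quadratic problem with strong convexity at least $\omega\gamma$ and smoothness at most $3L$.

The minimizer over $K$ is $1/(\omega\gamma)$-Lipschitz in $g$, and $\Psi_g$ is $(6Lr+\|g\|)$-Lipschitz on $K$. Relative accuracy $e^{-CJ}$ in each solve therefore gives expected suboptimality at most $\tau$ for the exact Gaussian vector $g$. Lemma~\ref{lem:solve} provides this accuracy at the stated cost, with total failure probability at most $\delta/2$. In the rest of the proof we may assume that every solve is accurate, by coupling with a run in which failed solves are replaced by exact ones.

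\emph{Curvature.} Let $V=U_K(y')$ and $S'=\omega\rho A_V^{-1}\preceq S$. For a unit eigenvector $v$ of $S'$ with eigenvalue $\lambda$, Jensen's inequality gives $v^\top S^{p-1}v\ge\lambda^{p-1}$. By Lemma~\ref{lem:gauss},
\[
\EE\,\Upsilon(V,\rho)\le\EE\tr(S^{p-1}S')\le\frac{4\omega\rho}{s^2}\cdot2r_\rho s=\frac18 .
\]
If the pass does not return, the ball constraint is inactive, and $V$ is the new $U_\cX(x)$. So each pass, with conditional probability at least $3/4$, either returns or achieves $\Upsilon\le1/2$. All $J$ passes fail to do so with probability at most $4^{-J}$.

The update of $\rho$ replaces $A$ by a matrix that is at least $(1-\frac1{2p})A$ on $U$. This at most doubles $\Upsilon$, so the invariant is preserved. In Step 3 we have $\rho\le\gamma$, and hence $H\succeq-\gamma I$ on $U_\cX(x)$.

\emph{Descent.} A pass changes $m$ by
\[
\Psi_g(y')+\ip g{y'}-\tfrac\rho2\|y'\|^2\le\Psi_g(y')+\|g\|^2/\rho-\tfrac\rho4\|y'\|^2 .
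\]
Rounding preserves the mean, so it adds at most $\frac32L\,\EE\|y'-y\|^2\le6Lr_\rho d\ell$ to the expected suboptimality. We have $\min_K\Psi_g\le0$. By \eqref{eq:accuracy} and Markov's inequality, $\Psi_g(y')\le\omega^2E$ except with probability $e^{-J}$. Gaussian concentration gives $\|g\|^2/\rho\le CJ\omega^2E$, except with probability $e^{-J}$.

Over all passes, these two terms sum to at most $CJ^4\omega E\le E/32$. A pass that returns has $\frac\rho4\|y'\|^2\ge E/16$, which gives the claimed decrease. The exceptional events in the curvature and descent arguments have total probability at most $3Pe^{-J}\le\delta/2$.
\end{proof}

\subsection{Sample Complexity}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $\cX$ be any closed convex set, let Assumption~\ref{ass} hold with known constants, and let $0<\gamma\le L$. An $(\epsilon,\gamma)$-point can be found with probability at least $1-\delta$ using
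\begin{enumerate}
\item[(i)] $\displaystyle\tO\Big(\frac{\Delta L\sigma}{\epsilon^3}+\frac{\Delta L^4}{\epsilon^2\gamma^3}+\frac{\Delta L^2L_2^2}{\gamma^5}\Big)$ stochastic queries, if $0<\epsilon\le\min\{\sigma,\Delta L/\sigma\}$;
\item[(ii)] $\displaystyle\tO\Big(\frac{\Delta L^{5/2}}{\epsilon^2\gamma^{3/2}}+\frac{\Delta L^{1/2}L_2^2}{\gamma^{7/2}}\Big)$ exact queries, if $0<\epsilon\le\sqrt{\Delta L}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $r=\frac1{40}\min\{\epsilon/L,\gamma/L_2\}$. At the current point $x$ we form a model
\[
m(y)=\ip v{y-x}+\tfrac12(y-x)^\top H(y-x),
\]
and run the local step with parameters $2L$, $r$ and $\gamma/2$. We move to its output, and stop when the flag is \textsc{stationary}. Let $G=\tilde\Omega(\gamma r^2)$ be the decrease guaranteed by Proposition~\ref{prop:local}.

Each estimate and each local step is given failure probability $\delta$ divided by a large enough polynomial in the parameters. We argue on the event that none fails, and we abort if the stated budget is exceeded.

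Case (ii): Take $v=\nabla f(x)$ and $H=\nabla^2f(x)+\frac\gamma4I$. Then $f(y)-f(x)\le m(y)$ for $y\in\cX$ within distance $2r$ of $x$. There are at most $1+\Delta/G$ iterations, each of cost $\tO(\sqrt{L/\gamma})$. The output is checked at the end of the proof.

Case (i): Let $H$ be $\frac\gamma4I$ plus the average of $\tO(L^2/\gamma^2)$ fresh sample Hessians at $x$. By the matrix Hoeffding inequality \cite{Tro}, this average is within $\gamma/20$ of $\nabla^2f(x)$.

For the gradient we use anchors at several scales. Let $R_j=2^{-j}\sigma/L$ for $0\le j\le j_*$, where $j_*$ is the least index with $R_{j_*}\le G/(4Lr)$. Put
\[
\eta_j=\frac{\min\{\epsilon,\gamma R_j\}}{20(j_*+1)},\qquad \mu_j=\eta_j/R_j .
\]
We keep anchors $a_j\in\cX$ with $\|x-a_j\|<R_j$, all initially equal to $x_0$. We also keep estimates
\[
g_j=\nabla f(a_j)+\sum_{i\le j}e_i,\qquad \|e_i\|\le\eta_i/8 .
\]
The estimate $g_0$ is a fresh average of $\nabla F(a_0,\xi)$. For $j\ge1$, the estimate $g_j$ is $g_{j-1}$ plus a fresh average of $\nabla F(a_j,\xi)-\nabla F(a_{j-1},\xi)$.

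After a move, let $j$ be the least index with $\|x-a_j\|\ge R_j$, if there is one. A \emph{reset at level $j$} sets $a_i=x$ for all $i\ge j$, recomputes $g_j$, and sets $g_i=g_j$ for $i>j$. For $j\ge1$ we have $\|a_j-a_{j-1}\|\le2R_j$, and for $j=0$ we have $\sigma=LR_0$. Hoeffding's inequality shows that a reset costs $\tO(L^2R_j^2/\eta_j^2)$ queries.

The model uses $v=g_{j_*}+\sum_j\mu_j(x-a_j)$. For the analysis, define
\[
\pi_j(y)=\ip{e_j}{y-a_j}+\tfrac{\mu_j}2\|y-a_j\|^2,\qquad \Phi=f+\sum_j\pi_j .
\]
Then $\|v-\nabla\Phi(x)\|\le LR_{j_*}$. Since $\sum_j\mu_j\le\gamma/20$ and $2L_2r\le\gamma/20$, we have $\nabla^2\Phi\preceq H$ on $\cX$ within distance $2r$ of $x$. A descent step therefore lowers $\Phi$ by at least $G-2rLR_{j_*}\ge G/2$.

We always have $\pi_j\ge-\eta_jR_j/128$. When $\|x-a_j\|\ge R_j$, we have $\pi_j(x)\ge\frac38\eta_jR_j$. Since $\sum_{i>j}\eta_iR_i\le\eta_jR_j$, a reset at level $j$ lowers the current value of $\Phi$ by at least $\eta_jR_j/4$. The total decrease available is at most $\Delta+\eta_0R_0\le2\Delta$.

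Hence there are $\mathcal O(\Delta/G)$ iterations. Each costs $\tO(L^2/\gamma^2)$, including any reset at a level with $\gamma R_j\le\epsilon$. This gives the last two terms in (i). Any other level has $\tO(\Delta/(\epsilon R_j))$ resets, each of cost $\tO(L^2R_j^2/\epsilon^2)$. Summing over $j$ gives the first term. Initialization costs as much as one reset at level $0$ and obeys the same bounds.

In both cases, the output $x'$ is a $(6Lr,\gamma/2)$-point of $m$. Moreover,
\[
\|\nabla m(x')-\nabla f(x')\|\le\|v-\nabla f(x)\|+6Lr\le7Lr+\tfrac\epsilon{10},\qquad \nabla^2f(x')\succeq H-\big(\tfrac\gamma4+\tfrac\gamma{10}\big)I .
\]
So $x'$ is an $(\epsilon,\gamma)$-point of $f$.
\end{proof}

\begin{remark}
Chen et al.\ \cite[Theorem 4.2]{Chen} show that $\tilde\Omega(\epsilon^{-3})$ queries are needed for success probability $2/3$ on $\RR^d$, under Assumption~\ref{ass} with fixed positive constants, small tolerances and polynomial dimension. Combine this with Theorems~\ref{thm:stoch} and~\ref{thm:upper} at $\Delta=L=L_2=\sigma=1$. For all sufficiently small $\epsilon\le\gamma$, the worst-case sample complexity over convex sets of polynomial dimension is then
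\[
\tilde\Theta(\epsilon^{-3}+\epsilon^{-2}\gamma^{-3}).
\]
\end{remark}

We finally return to expectation constraints $c(x)=\EE[C(x,\zeta)]=0$, in the notation of \cite{BK}.

\begin{corollary}\label{cor}
Suppose that Assumptions 2.1, 2.2 and 3.1--3.3 of \cite{BK} hold on a closed convex set $\cX$, with fixed known constants and a fixed number of constraints. Let $\epsilon$ and $\gamma$ be sufficiently small. Run MESCAL with summable dual step bounds, one sample per dual update, and the solver of Theorem~\ref{thm:upper}. With probability at least $1-\delta$ and $\tO(\epsilon^{-6}\gamma^{-3}+\epsilon^{-4}\gamma^{-5})$ evaluations, it finds $x\in\cX$ with $\|c(x)\|\le\epsilon$ and the following property. For some $\lambda$, the function $f+\lambda^\top c$ has residual at most $\epsilon$ at $x$, and curvature at least $-\gamma$ on $U_\cX(x)\cap\mathrm{Null}(\nabla c(x))$.
\end{corollary}

\begin{proof}
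Work in the affine hull of $\cX$. For independent $\zeta$ and $\zeta'$, the function
\[
F(x,\xi)+\lambda_k^\top C(x,\zeta)+\tfrac{\alpha_k}2C(x,\zeta)^\top C(x,\zeta')
\]
has the augmented Lagrangian as its mean. The $\lambda_k$ are bounded, so the product rule gives Assumption~\ref{ass} with $L=L_2=\sigma=\mathcal O(1+\alpha_k)$.

The proofs of \cite[Theorem 2.1 and Lemma 3.6]{BK} show that a residual of at most $1$ in subproblem $k$ gives $\|c(x_k)\|=\mathcal O(1/\alpha_k)$, and an initial gap $\mathcal O(1)$ in subproblem $k+1$. The first gap is also $\mathcal O(1)$. Thus $\mathcal O(\log(1/\epsilon))$ subproblems with $\alpha_k=\mathcal O(1/\epsilon)$ suffice, and Theorem~\ref{thm:upper}(i) with a union bound gives the cost.

At the last iterate take $\lambda=\lambda_k+\alpha_kc(x_k)$. The Lagrangian and the augmented Lagrangian then have the same gradient, and their Hessian forms agree on $\mathrm{Null}(\nabla c(x_k))$.
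\end{proof}

\begin{remark}
Take $L=L_2=\sigma=1/\epsilon$ and $\Delta=1$, the constants of the last subproblem. For $\epsilon\le\gamma\lesssim\log^{-2}(1/\epsilon)$, Theorem~\ref{thm:stoch} gives $\tilde\Omega(\epsilon^{-6}\gamma^{-3})$. In this range, no solver guarantee stated only in terms of these constants can improve Corollary~\ref{cor} by a polynomial factor. A method that uses the structure of the augmented Lagrangian could still do better.
\end{remark}

\section{Final Remarks}\label{sec:final}

With the tangent-cone residual, a known convex constraint raises the cost of second-order stationarity. At $\gamma=\sqrt\epsilon$, and up to logarithms, the cost rises from $\epsilon^{-3}$ to $\epsilon^{-7/2}$ stochastic queries, and from $\epsilon^{-7/4}$ to $\epsilon^{-11/4}$ exact queries. The following questions are outside the scope of our proofs.
\begin{itemize}
\item The lower bounds use the fact that the residual detects very short feasible moves. They do not apply to the gradient mapping, although the upper bounds do.
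\item The hard polytopes are built from exponentially many codewords, and their dimension is a polynomial of high degree. Boxes and orthants may admit faster solvers.
\item For $\gamma<\epsilon$, we do not prove that the term $\gamma^{-5}$ is necessary when samples can be reused.
\item With nontrivial expectation constraints, a gap remains between Theorem~\ref{thm:stoch} and Corollary~\ref{cor}.
\end{itemize}

\appendix
\section{Additional Results}

The first lemma is the usual random linear code argument.

\begin{lemma}\label{lem:code}
Let $k=R^{10}$, $\nu=R^{-20}$ and $n=R^{60}$, with $R$ a large integer. There is a set $S\subset\{\pm n^{-1/2}\}^n$ with $|S|\le8n^{2k}$ such that $|\ip s{s'}|\le\nu$ for distinct $s,s'\in S$, and the signs of a uniform element of $S$ are uniform and $2k$-wise independent.
\end{lemma}

\begin{proof}
Let $l=\lceil2k\log_2n\rceil+2$, and draw $v_1,\dots,v_n$ independently and uniformly from $\mathbb F_2^l$. For $m\in\mathbb F_2^l$, put $s_m=n^{-1/2}((-1)^{m\cdot v_i})_{i\le n}$.

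With probability at least $1-n^{2k}2^{-l}\ge3/4$, any $2k$ of the $v_i$ are linearly independent. This gives the independence of the signs. The product $\ip{s_m}{s_{m'}}$ depends only on $m+m'$, and for $m\ne m'$ it is an average of $n$ independent signs. All these products are at most $\nu$ in modulus except with probability $2^{l+1}e^{-n\nu^2/2}<1/2$. Some choice of the $v_i$ therefore has both properties.
\end{proof}

\begin{lemma}\label{lem:solve}
Let $\Psi$ be a quadratic on a Euclidean space with Hessian $\mu I\preceq A\preceq\bar LI$, where $\mu>0$. Let $y^*$ be its minimizer over a closed convex set $K\ni0$, and let $\zeta\in(0,1)$. A point $y\in K$ with $\|y-y^*\|\le\zeta\|y^*\|$ can be found with $\tO(\sqrt{\bar L/\mu})$ products with $A$. If $A=\frac1M\sum_iA_i$ with $\|A_i\|\le\bar L$, such a point can be found with probability at least $1-\zeta$ using $\tO(M+\bar L^2/\mu^2)$ products with the $A_i$. The dependence on $1/\zeta$ is logarithmic.
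\end{lemma}

\begin{proof}
The first claim is the rate of the accelerated projected gradient method \cite[Section 2.2]{Nes}. For the second, use the variance-reduced iteration of \cite{JZ} with projection,
\[
y_{t+1}=\proj_K\big(y_t-\eta[\nabla\Psi(y_0)+A_{i_t}(y_t-y_0)]\big),\qquad \eta=\mu/(8\bar L^2),
\]
where $i_t$ is uniform. Put $e_t=\EE\|y_t-y^*\|^2$. Since $y^*=\proj_K(y^*-\eta\nabla\Psi(y^*))$ and projections are nonexpansive,
\[
e_{t+1}\le(1-\eta\mu)^2e_t+2\eta^2\bar L^2(e_t+e_0)\le(1-\eta\mu)e_t+\tfrac14\eta\mu\,e_0 .
\]
Thus $e_t\le e_0/2$ after $\lceil2/(\eta\mu)\rceil$ iterations. Start from $0$, restart $\lceil3\log_2(1/\zeta)\rceil$ times, and apply Markov's inequality.
\end{proof}

\end{document}
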